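\documentclass[leqno,fleqn,12pt]{elsarticle}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\calo}{\mathcal O}
\newcommand{\calu}{\mathcal U}
\newcommand{\calv}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bsize}{{\sf m}}
\newcommand{\Vopt}{V^\ast}
\newcommand{\rhopt}{\rho^\ast}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sepf}{sep}

\begin{document}

\begin{frontmatter}

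\title{The exact worst-case error of subspace extraction for trace ratio problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subspace methods for the trace ratio problem maximize the ratio over a search subspace. The largest possible angle between the resulting approximation and the exact solution is determined in closed form, as a function of four quantities: the angle $\theta$ between the search subspace and the solution, the dimension $k$ of the solution, the ratio $\kappa$ of spectral spread to eigengap, and the condition number $\tau$ of the denominator matrix. The bound is attained for all values of these quantities. It removes the uniform separation hypothesis from the analysis of Ferrandi, Hochstenbach, and Oliveira, and contains the optimal bound of Sleijpen, van den Eshof, and Smit for one Ritz vector as the case $k=\tau=1$. The trace ratio value and the $k$ largest approximate eigenvalues are shown to have errors of order $\theta^2$. Quadratic residual bounds and the linear convergence of the restarted Davidson type method follow, both under conditions with optimal thresholds.
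\end{abstract}

\begin{keyword}
Trace ratio, subspace method, Rayleigh--Ritz extraction, principal angles, sharp a priori bound, Davidson's method.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Consider a symmetric matrix $A\in\R^{p\times p}$, a symmetric positive definite (SPD) matrix $B\in\R^{p\times p}$, and an integer $1\le k<p$. The trace ratio problem (TR; see \cite{ngo} for a review) is
\begin{equation}\label{eq:tr}
\rhopt=\max_{V\in\R^{p\times k},\ V^TV=I_k}\rho(V),\qquad \rho(V):=\frac{\tr(V^T\!AV)}{\tr(V^T\!BV)}.
\end{equation}
Its main application is dimensionality reduction for classification. The usual iteration for \eqref{eq:tr} solves an eigenvalue problem of order $p$ at every step; its convergence is studied in \cite{zhang,ngo,jialai}. For large $p$, Ferrandi, Hochstenbach, and Oliveira \cite{fho} propose to maximize $\rho(V)$ over a small search subspace $\calu$, which is expanded and restarted as in Davidson's method \cite{crouzeix}. We study how far the maximizer $V$ in $\calu$ can be from the maximizer $\Vopt$ of \eqref{eq:tr}, given the angle $\theta$ between $\calu$ and $\Vopt$.

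For eigenvalue problems, this is the classical question on the accuracy of Ritz vectors. Bounds for invariant subspaces are given in \cite{knyazev97,jiastewart,stewart}, and bounds based on residuals in \cite{nakatsukasa,massey}. They involve the separation between exact and approximate eigenvalues, which itself depends on $\calu$. For a single extremal eigenvector, Sleijpen, van den Eshof, and Smit \cite{ses} have found the optimal bound in terms of $\theta$ and the eigenvalues of the matrix. TR with $k>1$ does not reduce to this setting, because the matrix whose Ritz vectors are extracted changes with $\calu$. As far as we know, the best available result for TR is that of \cite[Sec.~4.2]{fho}, recalled in \eqref{eq:old} below. It implies that $V$ approaches $\Vopt$ as $\theta\to0$, provided that a uniform separation condition holds.

Our main result, Theorem~\ref{thm:main}, gives the exact maximum of $\sin(V,\Vopt)$ for all $\theta$, $k$, $\kappa$, and $\tau$, and needs no such condition. Here $\kappa$ is the spread of $A-\rhopt B$ divided by its $k$th eigengap, and $\tau$ is the condition number of $B$. In particular, the best constant $L$ in $\sin^2(V,\Vopt)\le L\sin^2\theta$ is
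\[
\frac{(\kappa+1)^2}{4\kappa}\ \ \text{in the limit }\theta\to0,\qquad
1+\frac{k\,(\kappa\tau-1)}{2k+\tau-1}\ \ \text{for }\sin^2\theta<\frac1{\kappa\tau},\qquad
\kappa\tau\ \ \text{for all }\theta.
\]
The first two constants are bounded independently of $\tau$. At $\sin^2\theta=1/(\kappa\tau)$, the worst case jumps to a right angle.

Section~\ref{sec:overview} introduces the projected problem and recalls the results of \cite{fho}. Section~\ref{sec:analysis} contains the bounds for the approximate eigenvalues and the approximate solution, and answers a question on the residual matrix that is left open in \cite[Sec.~4.3]{fho}. In Section~\ref{sec:davidson} we prove that the Davidson type method does achieve $\theta\to0$, at a linear rate, once it enters an explicit neighborhood of the solution. Section~\ref{sec:concl} concludes.

Eigenvalues $\lambda_i(\cdot)$ of symmetric matrices are in non-increasing order, and $S_1\preceq S_2$ means that $S_2-S_1$ is positive semidefinite. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and the Frobenius norm, and $\be_i$ for the canonical basis vectors. The interlacing theorem, Weyl's inequalities, and Ky Fan's maximum principle are used as in \cite[Ch.~III]{bhatia}.

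\section{Overview of the projected trace ratio problem}\label{sec:overview}
Let $U$ be an orthonormal basis for a subspace $\calu$ of dimension $j\ge k$, and put $H=U^T\!AU$ and $K=U^T\!BU$. The projected TR is
\begin{equation}\label{eq:proj}
\rho=\max_{V\subset\,\calu,\ V^TV=I_k}\rho(V).
\end{equation}
Its solutions are described by the following result (see \cite[Thm.~3.4]{zhang} and \cite[Sec.~4]{ngo}), which includes \eqref{eq:tr} as the case $\calu=\R^p$.

\begin{proposition}\label{prop:char}
Let $Z\in\R^{j\times k}$ have orthonormal columns. The pair $(UZ,\rho)$ solves \eqref{eq:proj} if and only if $Z$ spans an invariant subspace of $H-\rho K$ for its $k$ largest eigenvalues, and these eigenvalues sum to zero.
\end{proposition}

Set $C=A-\rhopt B$ and $\lambda_i^\ast=\lambda_i(C)$, so that $\lambda_1^\ast+\dots+\lambda_k^\ast=0$, and define
\[
\delta=\lambda_k^\ast-\lambda_{k+1}^\ast,\qquad \Delta=\lambda_1^\ast-\lambda_p^\ast,\qquad \kappa=\Delta/\delta,\qquad \tau=\lambda_1(B)/\lambda_p(B).
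\]
As in \cite{fho}, we assume that $\delta>0$, which means that $\calv^\ast=\spn(\Vopt)$ is unique. Let $\beta(V)=\tr(V^T\!BV)$ and $\beta^\ast=\beta(\Vopt)$. The extreme values $\beta_-$ and $\beta_+$ of $\beta$ are the sums of the $k$ smallest and the $k$ largest eigenvalues of $B$. All our statements are invariant under a scaling of $B$, so we assume from now on that
\[
\lambda_p(B)=1,\qquad \lambda_1(B)=\tau.
\]

Throughout, $(V,\rho)$ is any solution to \eqref{eq:proj}. We write $\calv=\spn(V)$, $\eps=\rhopt-\rho\ge0$, and $\lambda_i=\lambda_i(H-\rho K)$. Note that $A-\rho B=C+\eps B$. The residual matrix is
\[
R=(A-\rho B)V-V\Lambda,\qquad \Lambda=V^T(A-\rho B)V.
\]
By Proposition~\ref{prop:char}, $U^TR=0$ and $\tr(\Lambda)=0$.

Let $P_{\calu}$ and $P_\ast$ be the orthogonal projectors onto $\calu$ and $\calv^\ast$. The principal angles $\theta=\theta_1\ge\dots\ge\theta_k$ between $\calu$ and $\calv^\ast$ are given by
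\[
\sin^2\theta_i=\lambda_i(T),\qquad T:=P_\ast(I-P_{\calu})P_\ast.
\]
The principal angles between $\calv$ and $\calv^\ast$ are $\varphi_1\ge\dots\ge\varphi_k$, and $\sin(V,\Vopt)=\sin\varphi_1$.

It is shown in \cite[Sec.~4.1]{fho} that, as $\theta\to0$, we have $\rho\to\rhopt$, and some $k$ eigenvalues of $H-\rho K$, not necessarily the largest, tend to $\lambda_1^\ast,\dots,\lambda_k^\ast$. The bound of \cite[Sec.~4.2]{fho}, modeled on \cite{stewart}, reads
\begin{equation}\label{eq:old}
\sin^2(V,\Vopt)\le\sin^2\theta+\Big(\frac{\eta\sin\theta+\eps\,\|B\|\,(1+\sin\theta)}{\sepf(\Lambda^\ast,M)}\Big)^2.
\end{equation}
Here $\eta=\|U^TC(I-P_{\calu})\|$, $\Lambda^\ast=(\Vopt)^TC\Vopt$, $M$ is the compression of $A-\rho B$ to $\calu\cap\calv^\perp$, and $\sepf(\Lambda^\ast,M)=\min_{\|Y\|=1}\|Y\Lambda^\ast-MY\|$. The uniform separation condition is the hypothesis that this denominator stays away from zero.

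The next example shows which angles $\theta$ are too large for any nontrivial conclusion. Put
\[
s_0:=1/(\kappa\tau).
\]

\begin{example}\label{ex:basic}\rm
Given $k$, $\kappa\ge1$, $\tau\ge1$, and $s\in[0,1]$, let $p=3k$ and
\[
C=\diag(0_k,\,-I_k,\,-\kappa I_k),\qquad B=\diag(I_k,\,\tau I_k,\,I_k),\qquad A=C+\kappa B.
\]
Then $\rhopt=\kappa$, $\Vopt=[\be_1,\dots,\be_k]$, $\delta=1$, and $\Delta=\kappa$. Take $U=[\bw_1,\dots,\bw_k,\be_{k+1},\dots,\be_{2k}]$, where $\bw_i=\sqrt{1-s}\,\be_i+\sqrt s\,\be_{2k+i}$. Then $\sin^2\theta_i=s$ for all $i$, and
\[
H-\rho K=\diag\big((\eps-\kappa s)I_k,\ (\eps\tau-1)I_k\big).
\]
For $s\le s_0$, Proposition~\ref{prop:char} gives the solution $V=[\bw_1,\dots,\bw_k]$, with $\eps=\kappa s$. For $s\ge s_0$, it gives $V=[\be_{k+1},\dots,\be_{2k}]$, with $\eps=1/\tau$. The latter is orthogonal to $\Vopt$, although $R=0$.
\end{example}

\section{Analysis}\label{sec:analysis}
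Choose orthonormal bases $\bx_1,\dots,\bx_k$ of $\calv^\ast$ and $\by_1,\dots,\by_k$ of $\calv$ consisting of principal vectors: $\bx_i^T\by_i=\cos\varphi_i$, and $\bx_i^T\by_l=0$ for $i\ne l$. Then
\[
\by_i=\cos\varphi_i\,\bx_i+\sin\varphi_i\,\bx_i',
\]
for some unit vector $\bx_i'\perp\calv^\ast$. Since $\calv^\ast$ is invariant under $C$,
\[
\by_i^TC\by_i=\bx_i^TC\bx_i-D_i\sin^2\varphi_i,\qquad D_i:=\bx_i^TC\bx_i-(\bx_i')^TC\bx_i'\in[\delta,\Delta].
\]
Summing over $i$ yields
\begin{equation}\label{eq:identity}
(\rhopt-\rho(V))\,\beta(V)=-\tr(V^TCV)=\sum_{i=1}^kD_i\sin^2\varphi_i.
\end{equation}
This identity does not use the optimality of $V$.

\subsection{An exchange inequality}
We exploit the optimality of $V$ by replacing some of the $\by_i$ with projections of the corresponding $\bx_i$ onto $\calu$. This allows us to treat the angles $\varphi_i$ separately, although the trace ratio couples them. The trace estimate in the proof is of the same type as the majorization bounds for Ritz values in \cite{ka}.

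\begin{proposition}\label{prop:exchange}
For every $J\subset\{1,\dots,k\}$ with $r$ elements there is a $p\times k$ matrix $V_J$ with orthonormal columns in $\calu$, which has the vectors $\by_l$, $l\notin J$, among its columns, and satisfies
\begin{equation}\label{eq:exchange}
\eps\,\beta(V_J)\le\Delta\sum_{i=1}^r\sin^2\theta_i+\sum_{l\notin J}D_l\sin^2\varphi_l.
\end{equation}
\end{proposition}
\begin{proof}
Let $X$ have columns $\bx_i$, $i\in J$. For $l\notin J$ we have $\by_l^TP_{\calu}X=\by_l^TX=0$. The orthogonal complement of these $\by_l$ in $\calu$ has dimension $j-k+r\ge r$. It therefore contains the columns of a $p\times r$ matrix $W$ with $W^TW=I_r$ and $\spn(P_{\calu}X)\subset\spn(W)$. Let $V_J$ consist of $W$ and the $\by_l$, $l\notin J$. From $\rho(V_J)\le\rho$ and $\sum_{i=1}^k\bx_i^TC\bx_i=0$,
\[
\eps\,\beta(V_J)\le-\tr(V_J^TCV_J)=\tr(X^TCX)-\tr(W^TCW)+\sum_{l\notin J}D_l\sin^2\varphi_l.
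\]
The matrix $C'=C-\lambda_p^\ast I$ commutes with $P_\ast$ and satisfies $0\preceq C'\preceq\Delta I$. Hence $P_\ast C'P_\ast\preceq C'$, and
\[
\tr(X^TCX)-\tr(W^TCW)=\tr(X^TC'X)-\tr(W^TC'W)\le\tr(C'N),
\]
where $N=XX^T-P_\ast WW^TP_\ast$.

The orthogonal projector $P_{\calu}-WW^T$ annihilates $X$, so $P_{\calu}-WW^T\preceq I-XX^T$. Multiplying by $P_\ast$ on both sides gives $N\preceq T$. Moreover, $N\preceq XX^T$, so $N$ has at most $r$ positive eigenvalues. Their sum is thus at most $\sum_{i\le r}\sin^2\theta_i$, and $\tr(C'N)$ is at most $\Delta$ times their sum.
\end{proof}

\subsection{A bound for the trace ratio value and the approximate eigenvalues}
Exchanging all columns shows that $\rho$ and the $k$ \emph{largest} eigenvalues of $H-\rho K$ are accurate to second order in $\theta$.

\begin{proposition}\label{prop:eig}
For every search subspace,
\begin{align}
&(\rhopt-\rho)\,\beta_-\le\Delta\sum_{i=1}^k\sin^2\theta_i,\label{eq:rho}\\
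&|\lambda_i-\lambda_i^\ast|\le\tau\Delta\sin^2\theta,\qquad i=1,\dots,k,\label{eq:eig}\\
&\min\{\lambda_k,\lambda_k^\ast\}-\lambda_{k+1}(A-\rho B)\ge\delta\,(1-\kappa\tau\sin^2\theta).\label{eq:gap}
\end{align}
\end{proposition}
\begin{proof}
Inequality \eqref{eq:rho} follows from \eqref{eq:exchange} with $J=\{1,\dots,k\}$. Let $s=\sin^2\theta$. Since $\beta_-\ge k$, we obtain $\eps\le\Delta s$.

With $C'$ as above, let $E=U^T\Vopt$ and $\Lambda'=(\Vopt)^TC'\Vopt$. Then $U^TC'U\succeq E\Lambda'E^T$. The $k$ largest eigenvalues of the latter matrix are those of $(\Lambda')^{1/2}E^TE\,(\Lambda')^{1/2}\succeq(1-s)\Lambda'$. This gives the known estimate $\lambda_i(U^TCU)\ge\lambda_i^\ast-\Delta s$ for $i\le k$ (cf.~\cite{ka}). From $I\preceq B\preceq\tau I$ and interlacing,
\[
\lambda_i^\ast-\Delta s+\eps\le\lambda_i\le\lambda_i^\ast+\eps\tau\quad(i\le k),\qquad
\lambda_{k+1}(A-\rho B)\le\lambda_{k+1}^\ast+\eps\tau.
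\]
This implies \eqref{eq:eig}. Both $\lambda_k$ and $\lambda_k^\ast$ are at least $\lambda_k^\ast-\Delta s+\eps$. Hence the left-hand side of \eqref{eq:gap} is at least $\delta-\Delta s-\eps(\tau-1)\ge\delta-\tau\Delta s$.
\end{proof}

Example~\ref{ex:basic} attains equality in \eqref{eq:rho} for all $s\le s_0$. If $j>k$, interlacing gives $\lambda_{k+1}\le\lambda_{k+1}(A-\rho B)$. Therefore, by \eqref{eq:gap},
\begin{equation}\label{eq:unique}
\sin^2\theta<s_0\quad\Longrightarrow\quad\lambda_k>\lambda_{k+1}\ \text{ and $\calv$ is unique};
\end{equation}
for $j=k$, uniqueness is trivial. In addition, multiplying $Y\Lambda^\ast-MY$ by the leading singular vectors of $Y$ shows that
\[
\sepf(\Lambda^\ast,M)\ge\lambda_k^\ast-\lambda_{k+1}\ge\delta\,(1-\kappa\tau\sin^2\theta).
\]
The uniform separation condition is thus always satisfied as $\theta\to0$. Inserting this estimate and $\eta\le\Delta/2$ into \eqref{eq:old} would bound $\sin(V,\Vopt)/\sin\theta$ by a quantity of order $\kappa$ for small $\theta$. We will see that the true order is $\sqrt\kappa$.

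\subsection{A bound for all principal angles}
The next bound holds without restrictions on $\theta$. It covers the spectral norm ($r=1$) and the Frobenius norm ($r=k$) of the error.

\begin{proposition}\label{prop:major}
For every search subspace and $r=1,\dots,k$,
\[
\sum_{i=1}^r\sin^2\varphi_i\le\kappa\tau\sum_{i=1}^r\sin^2\theta_i.
\]
For all $k$, $\kappa$, and $\tau$, equality can hold for all $r$ simultaneously, with $\theta>0$.
\end{proposition}
\begin{proof}
Take $J=\{1,\dots,r\}$ and subtract \eqref{eq:exchange} from \eqref{eq:identity}. This gives
\[
\delta\sum_{i=1}^r\sin^2\varphi_i\le\Delta\sum_{i=1}^r\sin^2\theta_i+\eps\,(\beta(V)-\beta(V_J)).
\]
The matrices $[\by_1,\dots,\by_k]$ and $V_J$ share $k-r$ columns, so $\beta(V)-\beta(V_J)\le r\,(\tau-1)$. By \eqref{eq:rho} and the ordering of the angles,
\[
r\eps\le\frac rk\,\Delta\sum_{i=1}^k\sin^2\theta_i\le\Delta\sum_{i=1}^r\sin^2\theta_i.
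\]
The bound follows. Equality holds in Example~\ref{ex:basic} with $s=s_0$ and $V=[\be_{k+1},\dots,\be_{2k}]$.
\end{proof}

For $k=\tau=1$, this is the classical estimate obtained by comparing Rayleigh quotients (cf.~\cite{ses} and \cite[Sec.~1.1]{knyazev86}).

\subsection{The sharp bound for the approximate solution}
We now determine the worst case at each value of $\theta$. Given $k$, $\kappa$, and $\tau$, define for $0\le s\le s_0$
\begin{equation}\label{eq:cq}
c=\frac{\tau-1}{2\sqrt{k\,(k+\tau-1)}},\qquad \zeta=(k-1)\,c\,s,\qquad
q=\frac{\kappa+1}2\,\zeta+\frac{\kappa-1}2\sqrt{\zeta^2+s/\kappa},
\end{equation}
and let
\begin{equation}\label{eq:Phi}
\Phi(s)=\begin{cases}
\dfrac{1+s-2cq-\sqrt{(1-s)^2-4\,(q+c)(q+cs)}}{2\,(1+c^2)},&0\le s<s_0,\\[3mm]
1,&s_0\le s\le1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ be symmetric, $B$ be SPD, and $\delta>0$. For every search subspace $\calu$ of dimension at least $k$, and every solution $V$ to the projected TR \eqref{eq:proj},
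\begin{equation}\label{eq:main}
\sin^2(V,\Vopt)\le\Phi(\sin^2\theta).
\end{equation}
Conversely, for all $k\ge1$, $\kappa\ge1$, $\tau\ge1$, and $\theta\in[0,\pi/2]$, there exist $A$, $B$, and $\calu$ with these parameters and $p\le3k$, and a solution $V$ to \eqref{eq:proj}, for which \eqref{eq:main} is an equality.
\end{theorem}
\begin{proof}
Let $s=\sin^2\theta$. For $s=0$ and for $s\ge s_0$, the bound is trivial and is attained in Example~\ref{ex:basic}. Assume that $0<s<s_0$.

\smallskip
\emph{Step 1: scalar facts.} Let $\omega=\sqrt{(k+\tau-1)/k}$, so that $c=\frac12(\omega-\omega^{-1})$ and $\sqrt{1+c^2}=\frac12(\omega+\omega^{-1})$. Consider the strictly concave function
\[
G_s(\sigma)=\sqrt{(1-\sigma)(\sigma-s)}-c\,\sigma,\qquad s\le\sigma\le1.
\]
The substitution $\sigma=\frac{1+s}2-\frac{1-s}2\cos t$ turns it into $\frac{1-s}2(\sin t+c\cos t)-c\,\frac{1+s}2$. Its maximizer and its maximum are therefore
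\[
\widehat\sigma=s+\frac{1-s}{1+\omega^2},\qquad G_s(\widehat\sigma)=\frac{1-s\omega^2}{2\omega}.
\]
We have $\zeta=s(\tau-\omega^2)/(2\omega)$. At $s=s_0$ we also have $s/\kappa=\tau s^2$, whence $\sqrt{\zeta^2+s/\kappa}=s(\tau+\omega^2)/(2\omega)$ and
\begin{equation}\label{eq:touch}
q=\frac{s_0\,(\kappa\tau-\omega^2)}{2\omega}=\frac{1-s_0\omega^2}{2\omega}\qquad\text{at }s=s_0.
\end{equation}
As $q$ is non-decreasing in $s$, it follows that $0\le q<G_s(\widehat\sigma)$ for $s<s_0$. Since $G_s\le0$ at both endpoints, the equation $G_s(\sigma)=q$ has one solution on each side of $\widehat\sigma$. These are the roots of $(1-\sigma)(\sigma-s)=(q+c\sigma)^2$, that is, of
\begin{equation}\label{eq:quad}
(1+c^2)\,\sigma^2-(1+s-2cq)\,\sigma+s+q^2=0.
\end{equation}
The smaller root is $\Phi(s)$. Hence $\Phi(s)$ is well defined, and
\begin{equation}\label{eq:forbidden}
s\le\Phi(s)<\widehat\sigma<1,\qquad G_s(\Phi(s))=q,\qquad G_s>q\ \text{ on }(\Phi(s),\widehat\sigma].
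\end{equation}

Next, let $g(D)=\sqrt{(D-\delta)(\Delta-D)}$. We claim that
\begin{equation}\label{eq:maxima}
q=\max_{\delta\le D\le\Delta}\frac{\sqrt s\,g(D)+\zeta\Delta}{D},\qquad
c=\max_{1\le h\le\tau}\frac{\sqrt{(h-1)(\tau-h)}}{k-1+h}.
\end{equation}
With $\Delta/D=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\psi$, $\psi\in[0,\pi]$, the first quotient becomes
\[
\tfrac{\kappa+1}2\,\zeta+\tfrac{\kappa-1}2\,\big(\zeta\cos\psi+\sqrt{s/\kappa}\,\sin\psi\big).
\]
Its maximum is $q$, attained for $\cos\psi=\zeta/\sqrt{\zeta^2+s/\kappa}$; this gives a maximizer $D$ that depends continuously on $s>0$. For the second quotient, put $t=k-1+h$ and $k'=k+\tau-1$. The claim then follows from
\[
(k'-k)^2t^2-4kk'\,(t-k)(k'-t)=\big((k+k')\,t-2kk'\big)^2,
\]
where the right-hand side vanishes at $t=2kk'/(k+k')\in[k,k']$.

\smallskip
\emph{Step 2: a necessary condition.} Consider any search subspace with $\|T\|\le s$, and let $\sigma=\sin^2\varphi_1$. We show that
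\begin{equation}\label{eq:necessary}
s<\sigma<1\quad\Longrightarrow\quad G_s(\sigma)\le q.
\end{equation}
We use a standard variance inequality. If a unit vector $\bw$ lies in an invariant subspace on which the symmetric matrix $S$ has its spectrum in $[a_-,a_+]$, and $a=\bw^TS\bw$, then expanding $\bw^T(S-a_-I)(a_+I-S)\bw\ge0$ gives
\begin{equation}\label{eq:variance}
\|S\bw-a\bw\|^2\le(a-a_-)(a_+-a).
\end{equation}

Drop the index $1$ from $\varphi_1$, $\bx_1$, $\bx_1'$, $\by_1$, and $D_1$. Let $f=\bx^TT\bx\le s$, and let
\[
\bz=P_{\calu}\bx-\cos\varphi\,\by
\]
be the orthogonal projection of $\bx$ onto $\calu\cap\calv^\perp$. Then $\|\bz\|^2=\bz^T\bx=\sigma-f>0$. Since $\bz\perp\by$, we can write
\[
\bz=(\sigma-f)(\bx-\cot\varphi\,\bx')+\bz_1+\bz_2,
\]
where $\bz_1\in\calv^\ast$ is orthogonal to $\bx$, and $\bz_2\perp\calv^\ast$ is orthogonal to $\bx'$. Taking norms gives $\|\bz_1\|^2+\|\bz_2\|^2=f(\sigma-f)/\sigma$. Furthermore, $P_\ast\bz=\sigma\bx-T\bx$, so $\bz_1=f\bx-T\bx$. By \eqref{eq:variance}, $\|\bz_1\|^2\le f(s-f)\le f(\sigma-f)$. Thus
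\begin{equation}\label{eq:z12}
\cos\varphi\,\|\bz_1\|\le\sqrt f\,\|\bz\|,\qquad \sin\varphi\,\|\bz_2\|\le\sqrt f\,\|\bz\|.
\end{equation}
Let $a=\bx^TC\bx$ and $a'=(\bx')^TC\bx'$, so that $D=a-a'$. Then
\[
\bz^TC\by=\cos\varphi\,(\sigma-f)\,D+\cos\varphi\,\bz_1^T(C\bx-a\bx)+\sin\varphi\,\bz_2^T(C\bx'-a'\bx').
\]
By \eqref{eq:variance} and the Cauchy--Schwarz inequality in $\R^2$,
\[
\|C\bx-a\bx\|+\|C\bx'-a'\bx'\|\le\sqrt{(a-\lambda_k^\ast)(\lambda_1^\ast-a)}+\sqrt{(\lambda_{k+1}^\ast-a')(a'-\lambda_p^\ast)}\le g(D).
\]
Together with \eqref{eq:z12} and $f\le s$, this yields
\begin{equation}\label{eq:lower}
\frac{\bz^TC\by}{\|\bz\|}\ge D\sqrt{(1-\sigma)(\sigma-s)}-\sqrt s\,g(D).
\end{equation}

For an upper bound, note that $\bz^T(C+\eps B)\by=0$, because $U^TR=0$ and $\bz\in\calu\cap\calv^\perp$. With $h=\by^TB\by$, relations \eqref{eq:variance} and \eqref{eq:maxima} give
\[
\frac{\bz^TC\by}{\|\bz\|}\le\eps\,\|B\by-h\by\|\le c\,\eps\,(k-1+h).
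\]
Now apply Proposition~\ref{prop:exchange} with $J=\{2,\dots,k\}$. Since $\by$ is a column of $V_J$,
\[
\eps\,(k-1+h)\le\eps\,\beta(V_J)\le(k-1)\,\Delta s+D\sigma.
\]
Comparison with \eqref{eq:lower} shows that $D\,G_s(\sigma)\le\sqrt s\,g(D)+\zeta\Delta$. By \eqref{eq:maxima}, this proves \eqref{eq:necessary}.

\smallskip
\emph{Step 3: exclusion of large angles.} We deform $\calu$ into a subspace that contains $\calv^\ast$. As $\theta<\pi/2$, we may write
\[
P_{\calu}\Vopt\big((\Vopt)^TP_{\calu}\Vopt\big)^{-1}=\Vopt+F,\qquad(\Vopt)^TF=0.
\]
Here $I_k+F^TF=((\Vopt)^TP_{\calu}\Vopt)^{-1}$, so $\|F\|=\tan\theta$. For $0\le t\le1$, let
\[
\calu(t)=\spn(\Vopt+tF)\oplus\big(\calu\cap(\calv^\ast)^\perp\big).
\]
This is a continuous family of $j$-dimensional subspaces, with $\calv^\ast\subset\calu(0)$ and $\calu(1)=\calu$. Since $\|tF\|\le\tan\theta$, the angle between $\calu(t)$ and $\calv^\ast$ is at most $\theta$.

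By \eqref{eq:unique}, the projected TR on $\calu(t)$ has a unique solution subspace $\calv(t)$. In a continuous orthonormal basis of $\calu(t)$, it is the unique maximizer of a jointly continuous function on a fixed compact Grassmann manifold. It therefore depends continuously on $t$, and so does $\sigma(t)=\sin^2\angle(\calv(t),\calv^\ast)$. We have $\sigma(0)=0$, and by \eqref{eq:forbidden} and \eqref{eq:necessary}, $\sigma(t)$ never lies in $(\Phi(s),\widehat\sigma]$. Hence $\sigma(1)\le\Phi(s)$, which is \eqref{eq:main}.

\smallskip
\emph{Step 4: the bound is attained.} Take $\delta=1$ and $\Delta=\kappa$. Let $D$ and $h$ be the maximizers in \eqref{eq:maxima} found in Step~1, and let $g=g(D)$ and $\sigma=\Phi(s)$. Define $\varphi,\alpha\in[0,\pi/2]$ by $\sin^2\varphi=\sigma$ and $\sin^2\alpha=s/\sigma$. In $\R^3$, consider the orthonormal basis
\[
\by=\begin{bmatrix}\cos\varphi\\ \sin\varphi\\0\end{bmatrix},\qquad
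\bz=\begin{bmatrix}\cos\alpha\sin\varphi\\-\cos\alpha\cos\varphi\\ \sin\alpha\end{bmatrix},\qquad
\bn=\begin{bmatrix}\sin\alpha\sin\varphi\\-\sin\alpha\cos\varphi\\-\cos\alpha\end{bmatrix},
\]
and the matrices
\begin{align*}
C_0&=-\begin{bmatrix}0&0&0\\0&D&g\\0&g&1+\kappa-D\end{bmatrix},\\
B_0&=h\,\by\by^T+(1+\tau-h)\,\bz\bz^T-\sqrt{(h-1)(\tau-h)}\,(\by\bz^T+\bz\by^T)+\bn\bn^T.
\end{align*}
Their eigenvalues are $0,-1,-\kappa$ and $\tau,1,1$, respectively. Let $p=2k+1$, and
\[
C=\diag(C_0,\,0_{k-1},\,-\kappa I_{k-1}),\qquad B=\diag(B_0,\,I_{2k-2}),\qquad A=C+\kappa B.
\]
By Proposition~\ref{prop:char}, $\rhopt=\kappa$ and $\calv^\ast$ is the nullspace of $C$. The problem thus has the prescribed $\kappa$ and $\tau$. Pad $\by$ and $\bz$ with zeros, and set
\[
U=[\by,\bw_1,\dots,\bw_{k-1},\bz],\qquad \bw_i=\sqrt{1-s}\,\be_{3+i}+\sqrt s\,\be_{k+2+i}.
\]
Since $\bn^T\be_1=\sqrt s$, all principal angles between $\calu$ and $\calv^\ast$ equal $\theta$. The first $k$ columns of $U$ form a matrix $V$ with $\sin^2(V,\Vopt)=\sigma$. It remains to show that $V$ solves \eqref{eq:proj}.

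Put $\eps=((k-1)\kappa s+D\sigma)/(k-1+h)$. From $G_s(\sigma)=q$ and the choice of $D$ and $h$,
\[
\bz^TC\by=D\sqrt{(1-\sigma)(\sigma-s)}-\sqrt s\,g=\zeta\kappa+cD\sigma=c\,\eps\,(k-1+h)=-\eps\,\bz^TB\by.
\]
Consequently,
\[
U^T(C+\eps B)\,U=\diag\big(\eps h-D\sigma,\ (\eps-\kappa s)I_{k-1},\ \bz^T(C+\eps B)\bz\big),
\]
and the first $k$ diagonal entries sum to zero. Let $d(s)$ be the smallest of these $k$ entries minus the last entry. The function $d$ is continuous on $(0,s_0)$. It is positive for small $s$, because $\sigma\to0$ and $\eps\to0$ as $s\to0$, while $\bz^TC\bz\le-(1-\sigma)$.

If $d(s)=0$ for some $s<s_0$, then $(V,\rhopt-\eps)$ would solve \eqref{eq:proj} by Proposition~\ref{prop:char}, with $\lambda_k=\lambda_{k+1}$. This contradicts \eqref{eq:unique}. Hence $d>0$ on $(0,s_0)$, and $V$ solves \eqref{eq:proj} by Proposition~\ref{prop:char}.
\end{proof}

For $\tau=1$, the projected TR is the Rayleigh--Ritz extraction, and \eqref{eq:Phi} becomes
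\[
\Phi(s)=\tfrac12\Big(1+s-\sqrt{(1-s)^2-(\kappa-1)^2s/\kappa}\,\Big),\qquad s<1/\kappa.
\]
For $k=1$, this is the optimal bound of \cite{ses}. Theorem~\ref{thm:main} shows that the same curve is optimal for extremal eigenspaces of any dimension, whereas for $\tau>1$ the worst case depends on $k$. The following consequences are easier to read than \eqref{eq:Phi}.

\begin{corollary}\label{cor:constants}
If $\kappa\tau\sin^2\theta<1$, then
\begin{equation}\label{eq:linear}
\sin^2(V,\Vopt)\le\Big(1+\frac{k\,(\kappa\tau-1)}{2k+\tau-1}\Big)\sin^2\theta\le(1+k\kappa)\sin^2\theta.
\end{equation}
As $\theta\to0$, with $k$, $\kappa$, and $\tau$ fixed,
\begin{equation}\label{eq:asymp}
\sin(V,\Vopt)\le\frac{\kappa+1}{2\sqrt\kappa}\,\sin\theta+\calo(\sin^2\theta).
\end{equation}
The first constant in \eqref{eq:linear} and the leading constant in \eqref{eq:asymp} are optimal for all $k$, $\kappa$, and $\tau$.
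\end{corollary}
\begin{proof}
If $\kappa\tau=1$, then $\Phi(s)=s$ and there is nothing to prove. Otherwise, let $L=1+(\kappa\tau-1)/(1+\omega^2)$ be the first constant in \eqref{eq:linear}. At $s=s_0$ we have $\widehat\sigma=Ls_0$, so $G_{s_0}(Ls_0)=q$ by \eqref{eq:touch}. On $(0,s_0]$, the function
\[
G_s(Ls)/\sqrt s=\sqrt{(1-Ls)(L-1)}-cL\sqrt s
\]
is non-increasing, while $q/\sqrt s$ is non-decreasing. Hence $G_s(Ls)\ge q$, which gives $\Phi(s)\le Ls$ for $s<s_0$. At $s=s_0$, equation \eqref{eq:quad} has the double root $Ls_0$. Thus $\Phi(s)/s\to L$ as $s\uparrow s_0$.

As $s\to0$, we have $q^2=(\kappa-1)^2s/(4\kappa)+\calo(s^{3/2})$, and \eqref{eq:quad} gives
\[
\Phi(s)=(s+q^2)\,(1+\calo(\sqrt s))=\frac{(\kappa+1)^2}{4\kappa}\,s+\calo(s^{3/2}).
\]
Both constants are optimal because \eqref{eq:main} is attained.
\end{proof}

An ill-conditioned $B$ therefore determines how accurate the search subspace has to be. Once this accuracy is reached, the loss in the extraction is bounded independently of $\tau$.

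\begin{example}\rm
Let $k=2$, $\kappa=100$, and $\tau=10^4$. Whenever $\sin\theta<10^{-3}$, we have $\sin(V,\Vopt)\le14.2\,\sin\theta<0.0142$. The factor $14.2$ improves to $5.05$ in the limit $\theta\to0$. At $\sin\theta=10^{-3}$, the approximate solution may be orthogonal to $\Vopt$.
\end{example}

\subsection{A quadratic bound in terms of the residual matrix}
Let $V_\perp$ be an orthonormal basis for $\calv^\perp$, and let $\mu_i$ be the $i$th largest eigenvalue of $\diag(\Lambda,\,V_\perp^T(A-\rho B)V_\perp)$. In \cite[Sec.~4.3]{fho}, it is observed numerically that $\rhopt-\rho$ behaves like $\|R\|^2$, and it is asked whether $\sum_{i\le k}|\mu_i-\lambda_i|$ can be bounded in terms of $\|R\|$. Some hypothesis is needed: in Example~\ref{ex:basic} with $s\ge s_0$, this sum equals $k/\tau$, while $R=0$. For all smaller angles, the answer is positive.

\begin{proposition}\label{prop:res}
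Suppose that
\[
\gamma:=\max\{\delta\,(1-\kappa\tau\sin^2\theta),\ \ \delta-(\rhopt-\rho)\,\beta_+\}>0.
\]
Then
\[
(\rhopt-\rho)\,\beta^\ast\le\frac{\|R\|_F^2}{\gamma},\qquad \sum_{i=1}^k|\mu_i-\lambda_i|\le\frac{\|R\|_F^2}{\gamma}.
\]
\end{proposition}
\begin{proof}
Write $\nu_i=\lambda_i(A-\rho B)$. We first show that $\lambda_k-\nu_{k+1}\ge\gamma$. For the first term in $\gamma$, this follows from \eqref{eq:gap}. For the second, Lidskii's theorem \cite[Sec.~III.4]{bhatia} states that $\sum_{i\in J}\lambda_i(C+\eps B)\le\sum_{i\in J}\lambda_i^\ast+\eps\beta_+$ for any set $J$ of $k$ indices. With $J=\{1,\dots,k-1,k+1\}$, interlacing and $\tr(\Lambda)=0$ give
\[
\nu_{k+1}-\lambda_k=\nu_{k+1}+\sum_{i<k}\lambda_i\le\sum_{i\in J}\nu_i\le-\delta+\eps\beta_+.
\]

The next step is the Temple--Lehmann argument (see, e.g., \cite[Ch.~3]{knyazev86}). For $\nu_{k+1}<\alpha<\lambda_k$, the matrix $S=A-\rho B-\alpha I$ is nonsingular with exactly $k$ positive eigenvalues, and $\Lambda_\alpha=\Lambda-\alpha I_k$ is SPD. The Ritz values of $S^{-1}$ on $\spn(SV)$ are the eigenvalues of the pair $(\Lambda_\alpha,\ \Lambda_\alpha^2+R^TR)$. They are positive and, by interlacing, bounded by the $k$ positive eigenvalues of $S^{-1}$. Summing the reciprocals,
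\[
\sum_{i=1}^k(\nu_i-\alpha)\le\tr(\Lambda_\alpha)+\tr(\Lambda_\alpha^{-1}R^TR)\le-k\alpha+\frac{\|R\|_F^2}{\lambda_k-\alpha}.
\]
Letting $\alpha\downarrow\nu_{k+1}$, we find $\sum_{i\le k}\nu_i\le\|R\|_F^2/\gamma$.

The first claim follows from $\eps\beta^\ast=\tr((\Vopt)^T(A-\rho B)\Vopt)\le\sum_{i\le k}\nu_i$. For the second, $\mu_i\ge\lambda_i$ for $i\le k$, so $\sum_{i\le k}|\mu_i-\lambda_i|=\sum_{i\le k}\mu_i$. The block diagonal matrix that defines the $\mu_i$ is the average of two matrices orthogonally similar to $A-\rho B$, through $[V\ \ {\pm V_\perp}]$. The sum of the $k$ largest eigenvalues is convex, so $\sum_{i\le k}\mu_i\le\sum_{i\le k}\nu_i$.
\end{proof}

\section{Convergence of the Davidson type method}\label{sec:davidson}
The analysis in \cite{fho} takes $\theta\to0$ as a hypothesis. We now derive it from a condition on a single iterate. Only two properties of \cite[Alg.~2]{fho} are needed:
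\begin{enumerate}
\item[(i)] the iterate $(V_i,\rho_i)$ solves the projected TR on the $i$th search subspace;
\item[(ii)] the next search subspace contains $V_i$ and the $\bsize$ leading left singular vectors of the residual matrix, where $1\le\bsize\le k$ and vectors for zero singular values may be omitted.
\end{enumerate}
The restart in \cite[Sec.~3.3]{fho} retains $V_i$, so it preserves (ii). If the block size varies between iterations, (ii) still holds with $\bsize=1$. As is customary for Davidson type methods, the proof compares one iteration with a step in the direction of the residual.

\begin{proposition}\label{prop:conv}
Assume {\rm(i)} and {\rm(ii)}, and let $\xi_i=(\rhopt-\rho_i)\,\beta_+/\delta$. Suppose that $\xi_0<1$. This holds in particular if the initial search subspace satisfies
\begin{equation}\label{eq:basin}
\sum_{l=1}^k\sin^2\theta_l<\frac{\beta_-}{\kappa\,\beta_+}.
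\end{equation}
Then $\sin^2(V_i,\Vopt)\le\xi_i$ for all $i$, and
\begin{equation}\label{eq:rate}
\xi_{i+1}\le\Big(1-\frac{\bsize}{k}\cdot\frac{\beta^\ast}{\beta_+}\cdot\frac{1-\xi_i}{\kappa+\xi_i}\Big)\,\xi_i.
\end{equation}
In particular, $\xi_i\to0$ linearly. As $i\to\infty$, we have $\xi_{i+1}\le\big(1-\frac{\bsize}{k\kappa}+o(1)\big)\,\xi_i$.
\end{proposition}
\begin{proof}
By \eqref{eq:rho}, condition \eqref{eq:basin} implies $\xi_0<1$. By \eqref{eq:identity}, any $p\times k$ matrix $W$ with orthonormal columns satisfies
\begin{equation}\label{eq:level}
\rho(W)\ge\rho_i\quad\Longrightarrow\quad\sin^2(W,\Vopt)\le\xi_i.
\end{equation}
The sequence $\rho_i$ is non-decreasing by (ii), so $\xi_i<1$ for all $i$.

Fix $i$, and let $R=\sum_{l=1}^kr_l\,\bu_l\bv_l^T$ be an SVD of the residual matrix, with $r_1\ge\dots\ge r_k$. The spread of $S=A-\rho_iB$ is at most $\Delta+(\rhopt-\rho_i)\lambda_1(B)\le\delta(\kappa+\xi_i)$. For each $l\le\bsize$ with $r_l>0$, consider the compression of $S$ to the plane with orthonormal basis $V_i\bv_l$, $\bu_l$. Its off-diagonal entry is $r_l$. If $a$ is its first diagonal entry and $a_+\ge a_-$ are its eigenvalues, then $(a_+-a)(a-a_-)=r_l^2$. Hence
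\[
a_+-a\ge\frac{r_l^2}{\delta\,(\kappa+\xi_i)}.
\]
In $[V_i\bv_1,\dots,V_i\bv_k]$, replace each such column $V_i\bv_l$ by the unit Ritz vector for $a_+$ in its plane. These planes are orthogonal to each other and to the remaining columns. The resulting matrix $W$ therefore has orthonormal columns, and lies in the next search subspace. Since $\tr(V_i^TSV_i)=0$, Proposition~\ref{prop:res} gives
\[
(\rho(W)-\rho_i)\,\beta(W)=\tr(W^TSW)\ge\frac{\bsize}{k}\cdot\frac{\|R\|_F^2}{\delta\,(\kappa+\xi_i)}\ge\frac{\bsize}{k}\cdot\frac{1-\xi_i}{\kappa+\xi_i}\,(\rhopt-\rho_i)\,\beta^\ast.
\]
As $\rho_{i+1}\ge\rho(W)$ and $\beta(W)\le\beta_+$, we obtain \eqref{eq:rate}. The factor in \eqref{eq:rate} is at most its value at $i=0$, so $\xi_i\to0$ linearly. Finally, \eqref{eq:level} applies to $W$, so $\beta(W)\to\beta^\ast$ as $i\to\infty$. This gives the asymptotic factor.
\end{proof}

Since the $i$th search subspace contains $V_i$, its angle with $\calv^\ast$ satisfies $\sin^2\theta\le\xi_i\to0$. The thresholds in Proposition~\ref{prop:conv} cannot be raised, as the last example shows.

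\begin{example}\rm
Let $C=\diag(0_k,-1,-\kappa)$, $B=\diag(I_k,\tau,1)$, and $A=C+\kappa B$. Then $\delta=1$, $\beta_-=k$, and $\beta_+=k-1+\tau$. Take
\[
U=[\be_1,\dots,\be_{k-1},\ \be_{k+1},\ \cos\theta\,\be_k+\sin\theta\,\be_{k+2}],\qquad\sin^2\theta=\beta_-/(\kappa\beta_+),
\]
so that the two sides of \eqref{eq:basin} are equal. For $\eps=1/\beta_+$,
\[
U^T(C+\eps B)\,U=\eps\,\diag(I_{k-1},\,1-k,\,1-k).
\]
By Proposition~\ref{prop:char}, the first $k$ columns of $U$ solve the projected TR. For this solution $\xi_0=1$ and $R=0$, so the method stops with $\sin(V_0,\Vopt)=1$.
\end{example}

\section{Conclusions}\label{sec:concl}
We have determined the largest possible error of the subspace extraction for trace ratio problems. The bound of Theorem~\ref{thm:main} only requires the solution to be unique, and no bound in terms of $\theta$, $k$, $\kappa$, and $\tau$ can be smaller at any point. Estimates that use more information on the search subspace, such as \eqref{eq:old}, may still be better for a particular instance.

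The value $\sin^2\theta=1/(\kappa\tau)$ separates two regimes. Below it, the approximate solution is unique, the unwanted approximate eigenvalues are separated from the wanted ones, the extraction loses at most a factor $\sqrt{1+k\kappa}$, and the error in the trace ratio value is quadratic in the residual. From this value on, the extraction may return a subspace that is orthogonal to the solution and has zero residual.

Section~\ref{sec:davidson} establishes the linear convergence of the restarted Davidson type method for any block size, assuming that the projected problems are solved exactly. The size of the neighborhood is optimal in terms of the quantities used. We do not claim that the rate is optimal, since the proof uses only part of the search subspace, and we have not addressed convergence from a random initial subspace.

\end{document}
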